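# ELIMINATING THE LAST LAYER ON LOSS-WEIGHTED PAIRS GIVES A BENIGN LANDSCAPE FOR LOW-RANK POLYNOMIALS UNDER SMOOTHED INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that eliminating the last layer on mini-batches can rule out poor local minima and flat saddle points in representation learning. The network is an orthonormal linear layer followed by a Gaussian kernel layer. Its last layer is refitted on each pair of examples, and pairs are weighted by a power of their loss. The inputs follow any sub-exponential law perturbed by Gaussian noise of scale $\sigma$. The labels are noiseless values of any polynomial of degree $q$ in $s$ unknown directions. At width $\tilde O(sq^3/\sigma^6)$, whatever the input dimension, the expected objective has negative curvature at every representation whose error exceeds a dimension-free multiple of the kernel bandwidth. In the limit of zero bandwidth, every local minimizer is exact. A perturbed stochastic gradient method then succeeds from any initialization, with a sample size nearly linear in the dimension and exponential in the width. Under an additional condition on the inputs, and at a width depending on the target, the results extend to bias-free ReLU networks of any depth.

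***Index Terms*—** variable elimination, optimization landscape, multi-index models, adaptive sampling.

## 1. INTRODUCTION

Roulet, Jones and Harchaoui [1] proposed to train a network by solving for its last layer on each mini-batch and taking a gradient step on the remaining parameters. They view this step as a biased estimate of the step given by elimination on the whole dataset. They prove approximate stationarity, with an error that grows as the mini-batch shrinks, and they suggest adaptive sampling as a possible improvement. Their analysis leaves open whether the method finds a good representation.

We answer this question for a kernel network and a broad class of non-Gaussian data, and we find that the bias helps. With mini-batches of two examples, weighted by a power of their loss, every poor representation has a direction of negative curvature. Both ingredients matter, even for Gaussian inputs. Without the weights there can be uninformative local minima, and with elimination on the whole distribution there can be flat saddle points.

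**Related work.** Variable elimination goes back to Golub and Pereyra [2]. Global guarantees for networks are available in kernel and overparameterized regimes [3, 4], and the effect of elimination on the saddle points of matrix factorization is studied in [5]. For multi-index targets and Gaussian inputs, Bietti, Bruna and Pillaud-Vivien [6] eliminate the link function on the whole distribution. Their gradient flow converges, but it meets flat saddle points, whose escape times are powers of the dimension. Tsiolis et al. [7] show that updating two layers on the same example introduces squared labels and can shorten this delay.

Landscapes with strict saddles and no poor local minima are known for phase retrieval [8] and for objectives designed for one-hidden-layer networks with linearly independent weights [9]. The extension of [9] to non-Gaussian inputs uses the score functions of the input law [10]. The results of [11] concern one hidden direction and inputs that are spherically symmetric or have nearly Gaussian projections. We know of no earlier landscape of this kind for all low-rank polynomials or for networks of arbitrary depth, even under Gaussian inputs. Our objective uses no knowledge of the input law.

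For Gaussian inputs, these targets can be learned by multi-stage spectral algorithms [12, 13, 14]. The method of Chen and Meka [12] has a better dependence on the accuracy than ours. We take from [12, 13] the idea that large labels reveal the hidden directions. For smoothed inputs, polynomial regression learns low-dimensional classifiers in a time whose exponent grows with the accuracy [15]. Pairs of examples are used for dimension reduction in [16, 17]. The passage from curvature to convergence adapts the coupling argument of [18] and the tangent-space steps of [19]. The new ingredient here is the curvature estimate.

**Problem.** Examples $(x,y)\in\mathbb R^D\times\mathbb R$ are independent and satisfy
$$x=\bar x+\sigma\xi,\qquad y=g(x)=h(U^\top x).$$
Here $\sigma\in(0,1]$, the vector $\xi\sim\mathcal N(0,\mathrm I)$ is independent of $\bar x$, and $U\in\mathbb R^{D\times s}$ has orthonormal columns. The law of $\bar x$ is unknown. We assume that, for all unit vectors $e$ and all $j\ge2$,
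$$\mathbb E\langle e,\bar x\rangle^2\le1,\qquad(\mathbb E|\langle e,\bar x\rangle|^j)^{1/j}\le j.\tag{1}$$
After rescaling, this covers every sub-exponential law. It may be discrete or clustered, and the relevant and irrelevant coordinates may be dependent.

The representation is $\phi(x,\theta)=\psi(\theta^\top x)$, where $\theta\in\mathbb R^{D\times r}$ has $r\ge2$ orthonormal columns. The map $\psi$ is the feature map of a Gaussian kernel with bandwidth $\rho\in(0,1]$:
$$\langle\psi(u),\psi(u')\rangle=\exp\big(-\|u-u'\|^2/(2\rho^2)\big).$$
For a mini-batch $S$ of size $m$ and $\lambda>0$, the reduced objective of [1] is
$$f_S(\theta)=\min_{W,b}\ \frac1{2m}\sum_{i\in S}\big(\langle W,\phi(x_i,\theta)\rangle+b-y_i\big)^2+\frac\lambda2\|W\|^2.$$
We take $m=2$ and an integer $p\ge1$, and study
$$F(\theta)=\mathbb E\,[f_S(\theta)^p].$$
A stochastic gradient step on $F$ is the step of [1] multiplied by $pf_S^{p-1}$. Sampling mini-batches with probability proportional to $f_S^{p-1}$ gives the same mean direction.

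These functions depend on $\theta$ only through the orthogonal projector $\Pi_\theta$ onto its span, and we use this to extend them to all matrices of rank $r$. A *rotation* of $\theta$ is a curve $\theta(t)$ that replaces one vector $e'$ of an orthonormal basis of the span by $e'\cos t+e\sin t$, where $e$ is a unit vector orthogonal to the span. Rotations are unit-speed geodesics of the Grassmann manifold. The letters $C$ and $C_0$ denote universal constants.

## 2. LEAST-SQUARES OBJECTIVES

In this section $h$ is a nonconstant polynomial of degree at most $q$. Rescaling the labels only rescales $F$, so we normalize $\mathbb E\|\nabla g(\xi)\|^2=1$. We measure the error of a representation by
$$\mathcal E(\theta)=\big(\mathbb E\|(\mathrm I-\Pi_\theta)\nabla g(\xi)\|^2\big)^{1/2}\in[0,1].$$
It vanishes exactly when $g=g\circ\Pi_\theta$. By Lemma A.4 and the mean value theorem, $\mathbb E(g(x)-g(\Pi_\theta x))^2$ is at most $\mathcal E(\theta)^2$ times a constant depending on $s$ and $q$.

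**Objective decomposition.** For $S=\{(x,y),(x',y')\}$, put $z=|y-y'|$ and $\kappa=\exp(-\|\theta^\top(x-x')\|^2/(2\rho^2))$. Eliminating $b$ and then $W$ gives
$$f_S(\theta)=\frac{\lambda z^2}{4(1+2\lambda-\kappa)}.$$
Hence $f_S^p=z^{2p}\sum_{j\ge0}c_j\kappa^j$ with positive summable coefficients. Let $\varphi_t$ be the density of $\mathcal N(0,t\mathrm I)$, in the dimension of its argument, and let $F_0=c_0\mathbb Ez^{2p}$. Then
$$F(\theta)-F_0=\sum_{j\ge1}c_j\Big(\frac{2\pi\rho^2}j\Big)^{r/2}\Gamma_{\rho/\sqrt j}(\theta),\qquad \Gamma_\rho(\theta)=\mathbb E\big[z^{2p}\varphi_{\rho^2}(\theta^\top(x-x'))\big].\tag{2}$$
The objective thus penalizes collisions, that is, pairs with close representations and different labels. As $\rho\to0$, the function $\Gamma_\rho$ has a limit $\Gamma_0$, and $\rho^{-r}(F-F_0)$ tends to a positive multiple of $\Gamma_0$.

**Curvature estimation.** Our main result needs no non-degeneracy condition on the polynomial.

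**Theorem 2.1.** *Assume (1), and let*
$$p\ge C_0\,\frac{sq^2}{\sigma^2},\qquad\frac r{\log r}\ge C_0\,\frac{pq}{\sigma^4}.\tag{3}$$

*(i) For every $\lambda>0$, $\rho\in(0,1]$ and $\theta$ with $\mathcal E(\theta)\ge r^{7q}\rho$, some rotation of $\theta$ satisfies*
$$\frac{d^2}{dt^2}F(\theta(t))\Big|_{t=0}\le-\big(F(\theta)-F_0\big)<0.$$
*In particular, every local minimizer of $F$, and every point with a positive semidefinite Riemannian Hessian, has $\mathcal E(\theta)<r^{7q}\rho$.*

*(ii) If $\mathcal E(\theta)>0$, the second derivative of $\Gamma_0$ along some rotation is at most $-\Gamma_0(\theta)<0$. If $\mathcal E(\theta)=0$, then $\Gamma_0(\theta)=0$. The local minimizers of $\Gamma_0$ are therefore exactly the $\theta$ with $g=g\circ\Pi_\theta$.*

The smallest width allowed by (3) is $\tilde O(sq^3/\sigma^6)$. It depends on neither the dimension nor the bandwidth.

The proof uses the $r-s$ spare directions of the span that are orthogonal to $U$. Whatever the input law, the density of $\theta^\top(x-x')$ has a nonnegative Fourier transform, so it peaks at zero. Rotating a spare direction toward a missing one moves off this peak the pairs that differ along the missing direction. The first condition in (3) makes these pairs dominate the objective. The second ensures that the peak survives the weighting by $z^{2p}$.

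**Convergence analysis.** Algorithm 1 applies the weighted step in epochs, each started by a small perturbation.

> **Algorithm 1** Elimination on loss-weighted pairs
>
> 1. **Inputs:** orthonormal $\theta_0$, step size $\tau$, epoch length $K$, number of epochs $M$.
> 2. For $i=0,\dots,M-1$, perform lines 3 to 5.
> 3. Draw $\Xi\sim\mathcal N(0,\tau\mathrm I)$ in the space $\mathcal H_i=\{\Xi\in\mathbb R^{D\times r}:\theta_i^\top\Xi=0\}$.
> 4. Repeat $K$ times: draw a fresh pair $S$ and set $\Xi\leftarrow\Xi-\tau\nabla_\Xi\,[f_S(\theta_i+\Xi)^p]$, with the gradient taken in $\mathcal H_i$.
> 5. Let $\theta_{i+1}$ be an orthonormal basis of the span of $\theta_i+\Xi$.
> 6. **Output:** $\theta_i$ for a uniformly random $i\in\{0,\dots,M-1\}$.

**Theorem 2.2.** *Assume (1) and (3). Let $\epsilon\in(0,1)$, $\rho=\epsilon r^{-7q}$ and $\lambda=1$. There are $\tau,K,M$, depending only on $D,r,p,q,\epsilon$, with*
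$$KM\le(r^q/\epsilon)^{Cr}\,D\log^8D,$$
*such that, from any $\theta_0$, the output of Algorithm 1 satisfies $\mathcal E(\theta)<\epsilon$ with probability at least $1-\epsilon$.*

**Computational complexity.** A step uses two examples, one kernel value and $O(Dr^2)$ arithmetic operations. The method stores $O(Dr)$ numbers. For fixed $s,q,\sigma,\epsilon$, it therefore uses $\tilde O(D)$ examples and $\tilde O(D^2)$ operations.

## 3. BEYOND POLYNOMIALS AND LEAST SQUARES

**Deep networks.** Let $h$ now be $1$-Lipschitz, and redefine the error as the sine of the largest principal angle,
$$\mathcal E(\theta)=\|(\mathrm I-\Pi_\theta)U\|_{\mathrm{op}}.$$
We say that $h$ *varies at scale $B$* if, for every unit vector $e\in\mathbb R^s$, there are $v_0,v_1$ of norm at most $B$ such that $v_1-v_0$ is parallel to $e$ and $|h(v_1)-h(v_0)|\ge500\sqrt s$.

Every nonconstant bias-free ReLU network, of any depth and width, has this property after normalization of its Lipschitz constant. Indeed, choose $U$ with as few columns as possible. By positive homogeneity, the oscillation of $h$ along each direction within the open unit ball is positive. It is lower semicontinuous in the direction, so it is at least some $\alpha>0$, and $B=500\sqrt s/\alpha$ works. Biases change a network by a bounded function. They are therefore allowed too, provided the network with its biases deleted still depends on all $s$ directions.

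**Theorem 3.1.** *Assume (1), and let $h$ be $1$-Lipschitz and vary at scale $B$. Assume also one of the following:*

*(a) $\|U^\top\bar x\|\le B$ almost surely;*

*(b) $\bar x$ has an even density $e^{-\Phi}$ with $\nabla^2\Phi\succeq\mathrm I$.*

*If $p\ge C_0B^2/\sigma^2$ and $r/\log r\ge C_0p/\sigma^4$, then the conclusions of Theorems 2.1 and 2.2 hold with $q=1$.*

Case (a) includes isotropic Gaussian inputs and adds no restriction on the irrelevant coordinates. The proof uses (a) or (b) because a network, unlike a polynomial, can be flat on a large region, where the collisions might otherwise concentrate.

**Uniform sampling.** The weights can be replaced by a change of loss, which leaves the uniform sampling of [1] unchanged.

**Theorem 3.2.** *Define instead $F=\mathbb E f_S$, where $|S|=2$ and*
$$f_S(\theta)=\min_{W,b}\ \frac12\sum_{i\in S}\big|\langle W,\phi(x_i,\theta)\rangle+b-y_i\big|^{2p}+\lambda\|W\|^{2p}.$$
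*Then (2) holds with nonnegative summable coefficients and $c_1>0$. Under the assumptions of either Theorem 2.1 or Theorem 3.1, the conclusion of Theorem 2.1(i) holds for this objective.*

## 4. COUNTEREXAMPLES

For the squared loss, Theorem 2.1 fails if either the weights or the mini-batches are removed. The second statement below is the flatness described in [6].

**Proposition 4.1.** *Let $x\sim\mathcal N(0,\mathrm I_D)$ and $s=1$.*

*(i) There is a nonconstant polynomial $h$ such that, for $p=1$ and all $r<D$, $\lambda>0$ and $\rho\in(0,1]$, every $\theta$ orthogonal to $U$ is a local minimizer of $F$.*

*(ii) Let $h$ be the Hermite polynomial of degree $q\ge2$ with unit variance. Let $f$ be the least-squares reduced objective on the whole distribution. Then*
$$\tfrac12\big(1-\|\theta^\top U\|^{2q}\big)\le f(\theta)\le\tfrac12.$$
*In particular, no power $f^p$ has negative curvature at a $\theta$ orthogonal to $U$.*

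## 5. CONCLUSION

Elimination on mini-batches defines an objective of its own, whose landscape can be better than that of full elimination. On loss-weighted pairs, it has negative curvature at every poor representation, for all low-rank polynomials and all smoothed sub-exponential inputs. The results concern the expected objective, noiseless labels and mini-batches of size two. At positive bandwidth they locate the minimizers only up to an error proportional to $\rho$, and the constants are far from practical. Larger mini-batches, noisy labels and deep targets without conditions (a) or (b) are not covered.

## A. PROOFS

In the setting of Theorem 3.1 we put $q=1$. There $B\ge250\sqrt s$, so (3) holds in both settings. We take $C_0$ large enough that $r$ exceeds any needed constant multiple of $pq$, $s/\sigma^2$ and $\sigma^{-4}$.

Fix $\theta$ and put $n=r-s$. After a change of basis of its span, the first $n$ columns of $\theta$ are orthogonal to $U$. Let $V=(e_1,\dots,e_{s'})$ be an orthonormal basis of the range of $(\mathrm I-\Pi_\theta)U$, and put $N=U^\top V$. We have $s'\le s$, and $s'\ge1$ if $\mathcal E(\theta)>0$. Define
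$$u=\theta^\top(x-x'),\qquad v=U^\top(x+x')/2,\qquad w=V^\top(x-x'),$$
and let $a,\bar v,\bar w$ be the same three quantities computed from $\bar x,\bar x'$. Since $U^\top(x-x')=U^\top\theta u+Nw$,
$$z=\Big|h\Big(v+\frac{Nw+U^\top\theta u}2\Big)-h\Big(v-\frac{Nw+U^\top\theta u}2\Big)\Big|.$$
This does not depend on $u_1,\dots,u_n$. We also write
$$Q=h(v+Nw/2)-h(v-Nw/2),\qquad z_0=|Q|.$$

For $\rho\in[0,1]$, put $H=2\sigma^2+\rho^2\le3$ and $Z(t)=\mathbb E\varphi_t(a)$. We define the *collision law* $\mathbb P_0$ in two steps. First draw $(\bar x,\bar x')$ with density $\varphi_H(a)/Z(H)$ relative to its original law. Then draw, independently,
$$u\sim\mathcal N\Big(\frac{\rho^2}Ha,\frac{2\sigma^2\rho^2}H\mathrm I\Big),\qquad v\sim\mathcal N\Big(\bar v,\frac{\sigma^2}2\mathrm I\Big),\qquad w\sim\mathcal N(\bar w,2\sigma^2\mathrm I).$$
We write $\mathbb E_0$ for its expectation and $|X|_j=(\mathbb E_0|X|^j)^{1/j}$.

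Under the original law, given $\bar x,\bar x'$, the vectors $u,v,w$ are independent. The vectors $v,w$ have the laws above, and $u\sim\mathcal N(a,2\sigma^2\mathrm I)$. Completing the square gives, for $\rho>0$,
$$\Gamma_\rho(\theta)=Z(H)\,\mathbb E_0z^{2p}=\mathbb E\big[\varphi_H(a)\,\mathbb E_0(z^{2p}\mid\bar x,\bar x')\big].\tag{4}$$
The last integrand is continuous in $\rho\in[0,1]$ and bounded by a polynomial in $\|\bar x\|+\|\bar x'\|$. Hence $\Gamma_0$ exists and is given by (4), with $u=0$ and $z=z_0$. Dominated convergence also gives the limit stated after (2).

Let $\theta^{ij}(t)$ be the rotation of column $j\le n$ toward $e_i$, where $i\le s'$. Define
$$\mathcal L\Gamma(\theta)=\sum_{i\le s',\,j\le n}\frac{d^2}{dt^2}\Gamma(\theta^{ij}(t))\Big|_{t=0}.$$
These rotations do not depend on $\rho$.

**Lemma A.1.** *Let $A=\sum_{j\le n}a_j^2/H$. For $\rho\in[0,1]$,*
$$\mathcal L\Gamma_\rho(\theta)=Z(H)\,\mathbb E_0\Big[z^{2p}\Big(\|w\|^2\,\frac{A-n}H+s'\,\frac{2\sigma^2n+\rho^2A}H\Big)\Big].\tag{5}$$
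*The first two derivatives of $\Gamma_\rho(\theta^{ij}(t))$ are bounded uniformly in $\rho\in[0,1]$ and $|t|\le1$.*

*Proof.* The rotation replaces $u_j$ by $u_j\cos t+w_i\sin t$ in the kernel and does not change the labels. Since $z$ does not depend on $u_j$, we can integrate $u_j\sim\mathcal N(a_j,2\sigma^2)$ first. This gives
$$\Gamma_\rho(\theta^{ij}(t))=Z(H)\,\mathbb E_0\Big[z^{2p}\,\frac{\varphi_{H-2\sigma^2\sin^2t}(a_j\cos t+w_i\sin t)}{\varphi_H(a_j)}\Big].$$
The denominator cancels a factor of the density defining $\mathbb P_0$. The numerator and its first two derivatives are bounded by a polynomial in $|a_j|+|w_i|$, uniformly in $\rho$ and $|t|\le1$. So the formula extends to $\rho=0$, we may differentiate under the expectation, and the uniform bound follows.

Using $\partial_t\varphi_t=\varphi_t''/2$, the second derivative of the numerator at $t=0$ is
$$(w_i^2-2\sigma^2)\varphi_H''(a_j)-a_j\varphi_H'(a_j)=\varphi_H(a_j)\Big[(w_i^2-2\sigma^2)\frac{a_j^2/H-1}H+\frac{a_j^2}H\Big].$$
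The brackets sum to $(\|w\|^2-2\sigma^2s')(A-n)/H+s'A$, which is the expression in (5). □

The next lemma shows that $A$ stays below $n$ by a margin of order $Hn$, except with exponentially small probability, for every input law.

**Lemma A.2.** *Let $X=(A-n(1-H/64))_+$ and*
$$R=1+\|v\|+\|w\|+\|\bar v\|+\|\bar w\|+\|u\|/\rho,$$
*with the last term omitted if $\rho=0$. Then*
$$|X|_2\le r\,e^{-\sigma^4r/4096},\qquad|R|_r\le r^2,\qquad\mathbb E_0[aa^\top]\preceq H\,\mathrm I,\qquad Z(H)\ge(8\pi)^{-r/2}e^{-r/4}.$$

*Proof.* Let $\chi$ be the characteristic function of $\theta^\top\bar x$. Since $a$ is a difference of two independent copies of this vector,
$$Z(t)=(2\pi)^{-r}\int|\chi(\omega)|^2e^{-t\|\omega\|^2/2}\,d\omega.$$
Thus $Z$ is decreasing and log-convex. As $\mathbb E\|a\|^2\le2r$, Jensen's inequality gives $Z(4)\ge(8\pi)^{-r/2}e^{-r/4}$. This proves the last claim.

We also have $Z(12)\le(24\pi)^{-r/2}$. The slope of $\log Z$ between $4$ and $12$ is therefore at most $-r(\log3-1/2)/16\le-r/32$. By convexity, the same bound holds on every subinterval of $(0,4]$.

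Put $\beta=H/64$ and $H'=H/(1-\beta)\in[H+\beta H,4]$. Then
$$\mathbb E_0\,e^{\beta\|a\|^2/(2H)}=(1-\beta)^{-r/2}\frac{Z(H')}{Z(H)}\le\exp\Big(\frac r2(\beta+\beta^2)-\frac{r\beta H}{32}\Big).$$
For $Y=\|a\|^2/H-r(1-H/32)$, this reads $\mathbb E_0e^{\beta Y/2}\le e^{-r\beta^2/2}$. Since $s\le rH/64$, we have $X\le Y_+$, so $X^2\le8\beta^{-2}e^{\beta Y/2}$. The first claim follows from $\beta\ge\sigma^2/32$.

The density $\varphi_H(a)/Z(H)$ is at most $(4/H)^{r/2}e^{r/4}\le(2/\sigma)^r$. By (1) and Minkowski's inequality, a projection of $\bar x$ on at most $r$ dimensions has $L^r$ norm at most $r^{3/2}$ under the original law. Hence $\|a\|,\|\bar v\|,\|\bar w\|$ have $L^r(\mathbb P_0)$ norms at most $4r^{3/2}/\sigma$. Adding the Gaussian parts and using $\rho/H\le1/\sigma$, we get $|R|_r\le Cr^{3/2}/\sigma^2\le r^2$.

Finally, the function $\omega\mapsto\mathbb E\varphi_H(a+\omega)$ has a nonnegative Fourier transform, so it is maximal at zero. Its Hessian there is $Z(H)\,\mathbb E_0[aa^\top/H^2-\mathrm I/H]$, which gives the third claim. □

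**Lemma A.3.** *Write $\mathcal E=\mathcal E(\theta)$ and $w_0=20\sqrt s$. Suppose that $\mathcal E>0$, that $\mathcal E\ge r^{7q}\rho$, and that*
$$r^{-3q}\mathcal E\le|z_0|_{2p}\le|z_0|_{8p}\le r^{3q}\mathcal E,\tag{6}$$
$$|z-z_0|_{8p}\le r^{3q}\rho,\tag{7}$$
$$\big|z_0\mathbf 1_{\|w\|\le w_0}\big|_{2p}\le\tfrac14|z_0|_{2p}.\tag{8}$$
*Then $\mathcal L\Gamma_\rho(\theta)\le-s'n\,\Gamma_\rho(\theta)<0$, and $|z|_{2p}\ge\rho$.*

*Proof.* By (6) and (7), $|z-z_0|_{8p}\le r^{-4q}\mathcal E\le|z_0|_{2p}/10$. The triangle inequality gives
$$|z|_{2p}\ge0.9\,r^{-3q}\mathcal E\ge\rho,\qquad|z|_{8p}\le r^{7q}|z|_{2p},\qquad\big|z\mathbf 1_{\|w\|\le w_0}\big|_{2p}\le\tfrac12|z|_{2p}.$$
The last bound implies $\mathbb E_0[z^{2p}\|w\|^2]\ge200s\,\mathbb E_0z^{2p}$.

Since $A\le n(1-H/64)+X$, the factor multiplying $z^{2p}$ in (5) is at most
$$-\frac n{64}\|w\|^2+s'n+X\Big(\frac{\|w\|^2}H+s'\Big).$$
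Hölder's inequality with exponents $4,2,4$, Lemma A.2 and (3) give
$$\mathbb E_0\Big[z^{2p}X\Big(\frac{\|w\|^2}H+s'\Big)\Big]\le|z|_{8p}^{2p}\,|X|_2\,r^5\le r^{14pq+6}e^{-\sigma^4r/4096}\,\mathbb E_0z^{2p}\le\mathbb E_0z^{2p}.$$
By (4) and (5), $\mathcal L\Gamma_\rho\le(-3sn+s'n+1)\Gamma_\rho\le-s'n\,\Gamma_\rho$. □

It remains to check (6) to (8) for the two classes of targets.

**Lemma A.4.** *If $P$ is a vector-valued polynomial of degree at most $j$ on $\mathbb R^l$, and $\eta\sim\mathcal N(0,\mathrm I_l)$, then for all $\omega\in\mathbb R^l$,*
$$\|P(\omega)\|^2\le3\,(2+l+\|\omega\|^2)^j\,\mathbb E\|P(\eta)\|^2.$$

*Proof.* Expand $P$ in the orthonormal Hermite polynomials $\mathrm{He}_\alpha$ and apply the Cauchy–Schwarz inequality. For $t\in(0,1/2]$, Mehler's formula gives
$$\sum_{|\alpha|\le j}\mathrm{He}_\alpha(\omega)^2\le t^{-j}\sum_\alpha t^{|\alpha|}\mathrm{He}_\alpha(\omega)^2=t^{-j}(1-t^2)^{-l/2}e^{t\|\omega\|^2/(1+t)}\le t^{-j}e^{t(l+\|\omega\|^2)}.$$
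Take $t=1/(2+l+\|\omega\|^2)$. □

**Lemma A.5.** *In the setting of Theorem 2.1, (6) to (8) hold whenever $\mathcal E>0$.*

*Proof. Upper bounds.* For $\eta\sim\mathcal N(0,\mathrm I_s)$ we have $\mathbb E\|\nabla h(\eta)\|^2=1$ and $\mathbb E\|N^\top\nabla h(\eta)\|^2=\mathcal E^2$. By Lemma A.4, on the ball of radius $R$,
$$\|\nabla h\|\le r^qR^{q-1},\qquad\|N^\top\nabla h\|\le\mathcal E\,r^qR^{q-1}.$$
The mean value theorem gives $z_0\le\mathcal E(rR)^q$ and $|z-z_0|\le\rho(rR)^q$. Since $8pq\le r$, Lemma A.2 yields (7) and the upper bound in (6).

*Lower bound.* Condition on $\bar x,\bar x'$ with $\|\bar v\|+\|\bar w\|\le2r^2$. This event has $\mathbb P_0$-probability at least $1/2$. Write $v=\bar v+\sigma\eta_1/\sqrt2$ and $w=\bar w+\sqrt2\sigma\eta_2$. Then $Q$ is a polynomial of degree at most $q$ in the standard Gaussian vector $(\eta_1,\eta_2)$. By its Hermite expansion, the second moment of its gradient is at most $q$ times that of $Q$.

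At the point where $v=\omega$ and $w=0$, the gradient in $\eta_2$ equals $\sqrt2\sigma N^\top\nabla h(\omega)$. At that point, $2+2s+\|(\eta_1,\eta_2)\|^2\le r^5(1+\|\omega\|^2)$. Lemma A.4 gives
$$2\sigma^2\|N^\top\nabla h(\omega)\|^2\le3q\,\big(r^5(1+\|\omega\|^2)\big)^{q-1}\,\mathbb E_0(z_0^2\mid\bar x,\bar x').$$
Integrate over $\omega\sim\mathcal N(0,\mathrm I_s)$, using $\mathbb E(1+\|\omega\|^2)^{q-1}\le(1+s+2q)^{q-1}\le r^{q-1}$. Averaging over $\bar x,\bar x'$ then gives $\mathbb E_0z_0^2\ge r^{-6q}\mathcal E^2$, which completes (6).

*Proof of (8).* Condition on $\bar x,\bar x',v$. The polynomial $Q$ is odd in $w$. Use polar coordinates $w=t\omega$ and pair $\omega$ with $-\omega$. Along each ray the weight is then proportional to $\mu(t)e^{-t^2/(4\sigma^2)}$, where
$$\mu(t)=t^{s'-1}\cosh\big(t\langle\omega,\bar w\rangle/(2\sigma^2)\big)$$
is nondecreasing on $[0,\infty)$.

Let $P(t)$ be the value of $Q$ at $w=t\omega$. Put $T=32qw_0$ and $P_*=\max_{[0,T]}|P|=\max_{[-T,T]}|P|$. We may assume $P_*>0$. The inequalities of Bernstein and Markov [20] state that, on $(-T,T)$,
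$$|P'(t)|\le qP_*/\sqrt{T^2-t^2},\qquad|P'(t)|\le q^2P_*/T.$$
As $P(0)=0$, the first gives $|P|\le P_*/16$ on $[0,w_0]$. The second gives an interval $I\subset[0,T]$ of length $T/(2q^2)$ on which $|P|\ge P_*/2$. This interval lies to the right of $w_0$, so
$$\frac{\int_0^{w_0}|P|^{2p}\mu\,e^{-t^2/(4\sigma^2)}\,dt}{\int_I|P|^{2p}\mu\,e^{-t^2/(4\sigma^2)}\,dt}\le8^{-2p}\,\frac q{16}\,e^{T^2/(4\sigma^2)}\le4^{-2p}.$$
The last step uses $p\ge C_0sq^2/\sigma^2$. Integrating over the rays and the conditioning proves (8). □

**Lemma A.6.** *In the setting of Theorem 3.1, (6) to (8) hold with $q=1$ whenever $\mathcal E>0$.*

*Proof.* Here $\mathcal E=\|N\|_{\mathrm{op}}$, so $z_0\le\mathcal E\|w\|$ and $|z-z_0|\le\|u\|$. This gives (7) and the upper bound in (6). Both remaining claims follow once we show
$$|z_0|_{2p}\ge80\sqrt s\,\mathcal E.\tag{9}$$

First, $\mathbb E_0\|U^\top\bar x\|^2\le B^2$. This is clear in case (a). In case (b), the law of $(\bar x,\bar x')$ under $\mathbb P_0$ is even, and its potential has Hessian at least $\mathrm I$. By the Brascamp–Lieb inequality [21], such a law has covariance at most $\mathrm I$. The expectation is thus at most $s\le B^2$.

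Put $v_\pm=v\pm Nw/2$, so that $Q=h(v_+)-h(v_-)$. The conditional mean of $v_+$ is $\bar v_+=U^\top\bar x-U^\top\theta a/2$. By Lemma A.2, $\mathbb E_0\|U^\top\theta a\|^2\le3s$. Hence $\mathbb E_0\|\bar v_+\|^2\le4B^2$, and $\|\bar v_+\|\le3B$ with probability at least $1/2$. Condition on such $\bar x,\bar x'$.

Choose unit vectors $\omega,e$ with $N\omega=\mathcal Ee$. Take $v_0$ and $v_1=v_0+\ell e$ as in the definition of variation at scale $B$, so that $|\ell|\le2B$. The function $\tilde h(\cdot)=\mathbb E\,h(\cdot+v_+-\bar v_+)$ is within $\sqrt s$ of $h$, because $v_+$ has covariance at most $\mathrm I$. Divide the segment from $v_0$ to $v_1$ into $L=\lceil1/\mathcal E\rceil\le2/\mathcal E$ equal parts. One of them, starting at a point $v_*$, satisfies
$$|\tilde h(v_*+\ell e/L)-\tilde h(v_*)|\ge249\sqrt s\,\mathcal E.$$

Consider two translations of the conditional law of $(v,w)$. The first moves $v$ by $v_*-\bar v_+$. The second, in addition, moves $v$ by $\ell e/(2L)$ and $w$ by $\ell\omega/(L\mathcal E)$. This additional move shifts $v_+$ by $\ell e/L$ and fixes $v_-$. The means of $Q$ under the two laws therefore differ by at least $249\sqrt s\,\mathcal E$. Under one of them, say $\mathbb P_1$, we have $\mathbb E_1z_0\ge124\sqrt s\,\mathcal E$.

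In either case $v$ moves by at most $5B$ and $w$ by at most $2B$. The Gaussian likelihood ratio thus has second moment at most $e^{52B^2/\sigma^2}$. By the Jensen and Cauchy–Schwarz inequalities,
$$(124\sqrt s\,\mathcal E)^{2p}\le(\mathbb E_1z_0^p)^2\le e^{52B^2/\sigma^2}\,\mathbb E_0(z_0^{2p}\mid\bar x,\bar x').$$
Averaging over $\bar x,\bar x'$ and using $p\ge C_0B^2/\sigma^2$ proves (9). □

*Proof of Theorem 2.1 and of its counterpart in Theorem 3.1.* If $\mathcal E\ge r^{7q}\rho>0$, then Lemma A.3 applies at every bandwidth $\rho/\sqrt j$, by Lemma A.5 or A.6. The uniform bound in Lemma A.1 lets us differentiate (2) term by term. We obtain
$$\mathcal LF(\theta)\le-s'n\,(F(\theta)-F_0)<0.$$
Since $\mathcal LF$ is a sum of $s'n$ second derivatives, one of them is at most $-(F(\theta)-F_0)$. This proves (i).

For (ii), apply Lemma A.3 with $\rho=0$ when $\mathcal E>0$. When $\mathcal E=0$ we have $z_0=0$, so the nonnegative function $\Gamma_0$ vanishes at $\theta$. □

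*Proof of Theorem 3.2.* Let $\Delta\phi=\phi(x,\theta)-\phi(x',\theta)$, so that $\|\Delta\phi\|^2=2(1-\kappa)$. Eliminating $b$ leaves
$$\big|(\langle W,\Delta\phi\rangle-(y-y'))/2\big|^{2p}+\lambda\|W\|^{2p}.$$
By the equality case of Hölder's inequality, its minimum over $W$ is
$$(z/2)^{2p}\big(1+c\,(1-\kappa)^\alpha\big)^{-(2p-1)},\qquad\alpha=\frac p{2p-1}\le1,$$
where $c>0$ depends only on $\lambda$ and $p$. The power series of $1-(1-\kappa)^\alpha$ has nonnegative coefficients that sum to one. The minimum is therefore $z^{2p}\sum_jc_j\kappa^j$, with nonnegative summable $c_j$ and $c_1>0$. The preceding proof uses nothing else about the coefficients. □

The next lemma is a second-moment version of the argument in [18].

**Lemma A.7.** *Let $J_S$ be random $C^3$ functions on a Euclidean space of dimension at most $d$, where $d\ge2$, and let $J=\mathbb EJ_S$. Suppose that, at every point, all mixed derivatives of orders one to three along unit vectors have $L^2$ norm at most $\Lambda$, where $\Lambda\ge1$. For $\gamma,\epsilon\in(0,1)$, put*
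$$T=\frac C\gamma\log\frac{d\Lambda}{\gamma\epsilon},\qquad\varrho=\frac1{100\Lambda T},\qquad\delta=\frac{\varrho^2}{10T},\qquad K=\Big\lceil\frac{100\,dT^2\Lambda^3}{\epsilon\delta}\Big\rceil,\qquad\tau=\frac TK.$$
*After $K$ stochastic gradient steps of size $\tau$ from $\Xi_0\sim\mathcal N(0,\tau\mathrm I)$,*
$$\mathbb EJ(\Xi_K)\le J(0)+\frac{\epsilon\delta}{100}-\delta\,\mathbf 1\{\lambda_{\min}(\nabla^2J(0))\le-\gamma\}.$$

*Proof.* The gradient and Hessian of $J$ are $\Lambda$-Lipschitz. Summing over coordinates gives
$$\mathbb E\|\nabla J_S(\Xi)\|^2\le d\Lambda^2,\qquad\mathbb E\|\nabla J_S(\Xi)-\nabla J_S(\Xi')\|^2\le d\Lambda^2\|\Xi-\Xi'\|^2.$$
Put $\nu=\tau dT\Lambda^3\le\epsilon\delta/100$ and $G=\tau\sum_{k<K}\mathbb E\|\nabla J(\Xi_k)\|^2$. Smoothness yields
$$\mathbb EJ(\Xi_K)\le J(0)+\nu-G.$$
It remains to show that $G\ge\delta$ when $\nabla^2J(0)$ has smallest eigenvalue $-\gamma_0\le-\gamma$. Let $e$ be a corresponding unit eigenvector.

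Run a second trajectory with the same mini-batches from $\Xi_0'=\Xi_0+\zeta_0e$, where $\zeta_0=-2\langle\Xi_0,e\rangle$. It has the same law as the first. Put
$$\zeta_k=(1+\tau\gamma_0)^k\zeta_0,\qquad Y_k=(\Xi_k'-\Xi_k)/\zeta_k-e,$$
so that $Y_0=0$. Stop at time $K$, or earlier if $\|Y_k\|\ge1/2$ or one trajectory leaves the ball of radius $\varrho$.

Before stopping, $\|\Xi_k'-\Xi_k\|\le2|\zeta_k|$. Moreover, the Hessian between the two trajectories is within $\Lambda\varrho$ of $\nabla^2J(0)$, and $\|\mathrm I-\tau\nabla^2J(0)\|=1+\tau\gamma_0$. Conditionally on the past,
$$\mathbb E\|Y_{k+1}\|^2\le(\|Y_k\|+2\tau\Lambda\varrho)^2+4\tau^2d\Lambda^2\le\|Y_k\|^2+2\tau\Lambda\varrho+8\tau^2d\Lambda^2.$$
So $\|Y\|\ge1/2$ at the stopping time with probability at most $4(0.02+8\nu)\le0.1$. Also, $|\zeta_0|<\sqrt\tau/10$ with probability at most $0.04$.

Outside these two events, one trajectory must leave the ball. Otherwise we would have
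$$2\varrho\ge|\zeta_K|/2\ge e^{\gamma T/2}\sqrt\tau/20\ge1/20,$$
where the last step holds by the choice of $T$. This contradicts $\varrho\le1/100$. Each trajectory therefore leaves the ball with probability at least $0.4$.

Split $\Xi_k$ into its initial value, its drift and its martingale part. The Cauchy–Schwarz and Doob inequalities give
$$0.4\varrho^2\le\mathbb E\max_{k\le K}\|\Xi_k\|^2\le3(\tau d+TG+4T\tau d\Lambda^2)\le3TG+15\nu.$$
Since $\nu\le\varrho^2/1000$, we get $G\ge\delta$. □

*Proof of Theorem 2.2 and of its counterpart in Theorem 3.1.* We apply Lemma A.7 to $J_S(\Xi)=f_S(\theta_i+\Xi)^p$ on $\mathcal H_i$, with $d=Dr$.

We first bound $\Lambda$. The matrix $\vartheta=\theta_i+\Xi$ satisfies $\vartheta^\top\vartheta\succeq\mathrm I$, so its pseudo-inverse $\vartheta^+$ has norm at most one. With $\Pi=\vartheta\vartheta^+$,
$$d\Pi=(\mathrm I-\Pi)\,d\vartheta\,\vartheta^++\big((\mathrm I-\Pi)\,d\vartheta\,\vartheta^+\big)^\top,\qquad d\vartheta^+=-\vartheta^+d\vartheta\,\vartheta^++\vartheta^+\vartheta^{+\top}d\vartheta^\top(\mathrm I-\Pi).$$
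Each derivative of $\Pi$ of order one to three along unit directions is thus a sum of boundedly many matrices of rank at most $r$ and norm at most one. By (1), the corresponding derivative of $(x-x')^\top\Pi(x-x')$ has $L^{12}$ norm at most $Cr$.

Now $J_S$ is $z^{2p}$ times a function of this quadratic form. That function is bounded by one, and its first three derivatives are bounded by $C(p/\rho^2)^3$. By (1) and either Lemma A.4 or the Lipschitz property, $z$ has $L^{8p}$ norm at most $r^{Cq}$. Hölder's inequality shows that $\Lambda=r^{Cpq}\rho^{-6}$ is admissible, and that $0\le F\le\Lambda$.

Next, suppose that $\mathcal E(\theta_i)\ge\epsilon=r^{7q}\rho$. For $\lambda=1$ we have $c_1=12^{-p}p/3$. Keeping the first term of (2) and using Lemmas A.2 and A.3,
$$F(\theta_i)-F_0\ge c_1(2\pi\rho^2)^{r/2}Z(H)\,\rho^{2p}\ge(\rho/12)^{r+2p}=:\gamma.$$
In $\mathcal H_i$, a rotation corresponds to a straight line whose point at distance $t$ has angle $\arctan t$. This reparameterization preserves the second derivative at zero. Theorem 2.1(i), or its counterpart, therefore gives $\lambda_{\min}(\nabla^2J(0))\le-\gamma$.

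Take $M=\lceil2\Lambda/(\epsilon\delta)\rceil$ and sum Lemma A.7 over the epochs:
$$\frac1M\sum_{i<M}\mathbb P\big(\mathcal E(\theta_i)\ge\epsilon\big)\le\frac\Lambda{M\delta}+\frac\epsilon{100}\le\epsilon.$$
Finally, $KM\le C\,d\Lambda^8T^8/\epsilon^2\le(r^q/\epsilon)^{Cr}D\log^8D$. □

*Proof of Proposition 4.1.* (i) Take $\bar x=0$ and $\sigma=1$ in (4). Under $\mathbb P_0$, the variable $Nw+U^\top\theta u$ is centered Gaussian with variance $2c$, where $c=1-2\|\theta^\top U\|^2/H$. Hence $\Gamma_\rho(\theta)=(2\pi H)^{-r/2}\Upsilon(c)$, with
$$\Upsilon(c)=\mathbb E\Big[h\Big(\frac{\eta_1+\sqrt c\,\eta_2}{\sqrt2}\Big)-h\Big(\frac{\eta_1-\sqrt c\,\eta_2}{\sqrt2}\Big)\Big]^2$$
and $\eta_1,\eta_2$ independent standard Gaussians.

Put $\eta,\eta'=(\eta_1\pm\eta_2)/\sqrt2$. Differentiating the Gaussian density in its variance gives
$$\Upsilon'(1)=\tfrac12\,\mathbb E\big[(h(\eta)-h(\eta'))^2\big(\tfrac12(\eta-\eta')^2-1\big)\big].$$
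If $h$ is even with mean zero, this equals $\frac12\mathbb E[h(\eta)^2(\eta^2-1)]$. The latter is negative for a nonzero bounded even function with mean zero supported in $[-1/2,1/2]$. Polynomials are dense in $L^2((1+t^2)\varphi_1(t)\,dt)$, so it is also negative for some even polynomial with mean zero.

For this polynomial, $\Upsilon(c)\ge\Upsilon(1)$ whenever $1-c\ge0$ is small. At every bandwidth, $0\le1-c\le\|\theta^\top U\|^2$. The claim now follows from (2).

(ii) The choice $W=0$, $b=0$ gives $f\le1/2$. Any predictor based on $\theta^\top x$ has squared error at least $1-\mathrm{Var}(\mathbb E[y\mid\theta^\top x])$. For a Hermite polynomial of degree $q$ and unit variance, this variance is $\|\theta^\top U\|^{2q}$. □
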